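# Explicit Error-Correcting List Disjunct Matrices with Efficient Decoding and Almost Optimal Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $(d,\ell,e_0,e_1)$-list disjunct matrix is a non-adaptive group testing scheme on $n$ items. It finds all of up to $d$ defectives, along with fewer than $\ell$ other items, despite $e_0$ false positive and $e_1$ false negative tests. Ngo, Porat and Rudra gave strongly explicit matrices with $\ell=O(d^{1+\epsilon})$, with $t=O(d^{1+\epsilon}\log n+e_0+de_1)$ tests, and with decoding time $t^{O(1/\epsilon)}$.

Let $\Lambda=2+\min\{\log d,\ \log\log n,\ \log n/\log d\}$, where $2\le d\le n$. We prove the following. (1) For every fixed $\epsilon>0$, there are strongly explicit matrices with $\ell=O(d^{1+\epsilon})$ and only $t=O(\Lambda^{C}d\log n+e_0+de_1)$ tests, where $C$ depends only on $\epsilon$. They are decodable in deterministic polynomial time in $t$, with an exponent independent of $\epsilon$. For $d^{1+\epsilon}\le n^{1-\Omega(1)}$, the number of tests is optimal up to a factor $(\log\log n)^{O(1)}$ in the first term. (2) Any error-correcting list disjunct matrix with $t$ rows and efficiently accessible columns can be made efficiently decodable, deterministically, using $O(t+\Lambda^{O(1)}d\log n)$ rows. The list size and the error tolerance are unchanged. (3) We derive improved explicit matrices with list size $O(d)$, and improved error-correcting monotone encodings.

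## 1 Introduction

In *group testing*, an unknown set $S\subseteq[n]$ of at most $d$ *defectives* is to be found by testing subsets of $[n]$. A test is positive when it contains a defective. A *non-adaptive* scheme fixes all tests in advance, so it is a $t\times n$ binary matrix whose rows are the tests.

Four properties of such a scheme are commonly sought. The first is a small number $t$ of tests. The second is an explicit construction. We call a matrix *strongly explicit* if each column can be computed deterministically in time $\mathrm{poly}(t)$. The third is *efficient decoding*, meaning decoding in time $\mathrm{poly}(t)$, which can be exponentially smaller than $n$. The fourth is tolerance of wrong outcomes. We allow an adversary to create $e_0$ false positives and $e_1$ false negatives.

This paper obtains the last three properties together, at a cost of $(\log\log n)^{O(1)}$ in the first, for schemes that may return $O(d^{1+\epsilon})$ candidates.

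### 1.1 List Disjunct Matrices and Our Main Results

List disjunct matrices allow the decoder to return fewer than $\ell$ non-defective items along with the defectives [3, 5, 11]. Ngo, Porat and Rudra [14, Theorem 4] showed that they need
$$\Omega\Big(d\log\frac{n}{d+\ell-1}+e_0+de_1\Big)\tag{1}$$
rows, and that this is tight for $\ell=\Theta(d)$. They also gave two black-box conversions that add efficient decoding. The first uses Parvaresh–Vardy codes and loses a factor $d^\epsilon$ in the number of tests. The second is recursive. Cheraghchi and Nakos [4] later observed that it multiplies the error terms by $\log_d n$, rather than by the claimed $\log\log n$.

Throughout, $2\le d\le n$ and
$$\Lambda=2+\min\{\log d,\ \log\log n,\ \log n/\log d\}.$$
The table compares strongly explicit, efficiently decodable constructions for fixed $\epsilon$. We write $e=e_0+de_1$.

| Source | List size | Tests $t$ | Decoding |
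|---|---|---|---|
| [14, Cor. 18] | $O(d^{1+\epsilon})$ | $O(d^{1+\epsilon}\log n+e)$ | $t^{O(1/\epsilon)}$ |
| **Theorem 15** | $O(d^{1+\epsilon})$ | $O(\Lambda^{C(\epsilon)}d\log n+e)$ | $t^{O(1)}$ |
| [3], with repetition | $O(d)$ | $d\cdot\mathrm{quasipoly}(\log n)+O(e)$ | $t^{O(1)}$ |
| [14, Cor. 14], corrected in [4] | $O(d)$ | $O(d^{1+o(1)}\log n\log\log n+e\log_d n)$ | $t^{O(1)}$ |
| **Corollary 18** | $O(d)$ | $O(d^{1+o(1)}\log n+e)$ | $t^{O(1)}$ |

Our main result, Theorem 15, replaces the factor $d^\epsilon$ of [14] by a power of $\Lambda$. When $d^{1+\epsilon}\le n^{1-\Omega(1)}$, it matches (1) up to that power in the first term. It matches (1) up to a constant once $e\ge\Lambda^{C(\epsilon)}d\log n$.

Other known tools do not reach this bound.

- Composing the condenser of Guruswami, Umans and Vadhan [10] with an extractor, in the manner of [3], leaves a factor that can be a power of $\log n$.
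- Zuckerman's extractors [23] give $O(d\log n+e)$ tests, but only for $d=n^{\Omega(1)}$.
- The recent codes of Jeronimo [12] have constant rate and nearly optimal list size. Their running time is stated for fixed input list size, whereas we need it to be polynomial in that size.
- Cheraghchi and Nakos [4] obtain the optimal $O(d\log(n/d))$ tests, list size $O(d)$ and nearly linear decoding time. Their construction is randomized and this bound is for the noiseless case. With false positives they add $O(e_0\log_d n)$ tests.

We do not reach the exact optimum. Removing the factor $\Lambda^{C}$, and reducing the list size to $O(d)$ with the same number of tests, are both left open.

### 1.2 Applications and Other Results

*A black-box conversion.* Theorem 16 adds efficient decoding to any error-correcting list disjunct matrix with efficiently accessible columns. It costs $O(\Lambda^{O(1)}d\log n+e)$ additional rows and preserves $\ell$, $e_0$, $e_1$ and explicitness. If $n\ge d^2$ and $\ell\le d/(\Lambda^{O(1)}\log d)$, the cost is only a constant factor (Corollary 17).

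*Lists of linear size and monotone encodings.* Applying the conversion to the matrices of [3] and [11] gives the last line of the table. It also removes the $\log\log n$ factor from the error term of the monotone encodings of [14] (Corollary 19).

## 2 Error-Correcting List Disjunct Matrices and List Recovery

Logarithms are base 2 unless written $\ln$. We identify a column $\mathbf M^j$ with its set of ones, and put $\mathbf M^S=\bigcup_{j\in S}\mathbf M^j$.

**Definition 1 ([14]).** A matrix $\mathbf M$ is *$(d,\ell,e_0,e_1)$-list disjunct* if the following holds. For all disjoint sets $S,T$ of columns with $|S|=d$ and $|T|=\ell$, and every set $X$ of at most $e_0$ rows, some $j\in T$ satisfies $|\mathbf M^j\setminus(X\cup\mathbf M^S)|>e_1$.

The *naive decoder* returns all items that lie in at most $e_1$ negative tests. For such a matrix with $n\ge d+\ell$, it returns all defectives and fewer than $\ell$ other items [14, Proposition 2].

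A *code* is a map $\mathcal C:\{0,1\}^N\to\Sigma^D$. Given lists $S_1,\dots,S_D\subseteq\Sigma$, a message $x$ *misses* position $j$ if $\mathcal C(x)_j\notin S_j$. Short messages and symbols are padded with zeros when needed.

**Definition 2.** A code is *$(\beta,K,L)$-recoverable in time $T$* if it can be evaluated in deterministic time $T$, and the following task can be done in deterministic time $T$. Given lists of size at most $K$, output at most $L$ messages, including every message that misses at most $\beta D$ positions.

**Proposition 3.** *Concatenating a $(\beta_1,L',L)$-recoverable outer code with a $(\beta_2,K,L')$-recoverable inner code gives a $(\beta_1\beta_2,K,L)$-recoverable code. Its running time is polynomial in the two running times.*

*Proof.* Run the inner algorithm on each block, and pass the resulting lists to the outer algorithm. If a message misses at most a $\beta_1\beta_2$ fraction of all positions, then at most a $\beta_1$ fraction of its blocks miss more than a $\beta_2$ fraction of their positions. ∎

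The next reduction is standard (cf. [3, 11]).

**Proposition 4.** *Let $\mathcal C:\{0,1\}^N\to[M]^D$ be $(\beta,M/4,L)$-recoverable in time $T$, where $M\ge8d$ and $2^N\ge n$. For all $e_0,e_1\ge0$, there is a $(d,L+1,e_0,e_1)$-list disjunct matrix with $n$ columns and*
$$t\le DM+(16e_0+2Me_1)/\beta$$
*rows. Each column, and the output of the naive decoder, can be computed in time $\mathrm{poly}(t,T,L)$.*

*Proof.* Put $\rho=1+\lfloor(16e_0/M+2e_1)/(\beta D)\rfloor$. The rows are the triples $(j,v,i)\in[D]\times[M]\times[\rho]$. Column $x$ has a one in row $(j,v,i)$ exactly when $\mathcal C(x)_j=v$.

Let $Y\subseteq\mathbf M^S\cup X$, where $|S|\le d$ and $|X|\le e_0$. Let $S_j$ consist of the values $v$ such that $(j,v,i)\in Y$ for at least $\rho/2$ indices $i$.

At most $d$ values in $S_j$ are symbols of members of $S$, and each other value uses at least $\rho/2$ rows of $X$. So a position with $|S_j|>M/4$ uses more than $\rho M/16$ rows of $X$. There are at most $16e_0/(\rho M)$ such positions. Replace their lists by the empty set.

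A column with at most $e_1$ ones outside $Y$ now misses at most $16e_0/(\rho M)+2e_1/\rho\le\beta D$ positions. Hence there are at most $L$ such columns. We find them by running the recovery algorithm and checking each candidate.

Taking $Y=\mathbf M^S\cup X$ proves list disjunctness. Taking $Y$ to be the set of positive tests gives the decoder. ∎

## 3 Intuition behind the Construction

Put $N\approx\log n$ and $k\approx\log d$. By Proposition 4, we need a code with about $N$ positions over an alphabet of size $2^k$, recoverable from lists of constant density. Zuckerman's extractor is such a code when $N=O(k)$, and then exhaustive search decodes it. The task is therefore to shorten symbols from $N$ bits to $O(k)$ bits. We must lose little rate, keep the decoding time at $\mathrm{poly}(2^k,N)$, and tolerate a constant fraction of errors. We do this in two steps.

The first step reaches symbols of $O(k\log N)$ bits. A Parvaresh–Vardy code [10, 16] transmits $\Theta(k)$ correlated polynomials $f^{h^i}$, which costs a factor $k$ in rate. Folded Reed–Solomon codes [9] obtain the powers $f^{q^i}$ without that cost, but their root-finding step then has degree $q^{\Theta(k)}$. We combine the two by taking $q=h^c$ with $h$ constant. Only $c=O(\log N)$ polynomials must be paid for, and the degree stays $2^{O(k)}$. Interpolation uses multiplicities and bounded individual degrees, as in [18, 22].

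The second step shortens $Bk$ bits to $O(k)$ bits using $\mathrm{poly}(B)$ positions. A seeded hash function would need a number of seeds growing with $k$, which is too many. We instead cut the message into blocks and hash each prefix with seeds computed from the next block. Few prefixes hash into a given small set under many seeds. Every other prefix has few valid extensions. So the message can be recovered block by block.

Taking seeds from later blocks is the idea of block-source extraction [15, 21], and decoding by prefixes appears in [4, 17]. The seeds come from the sum-product condensers of [1, 23].

This procedure tolerates no errors, since it needs every hash value. We therefore place all hash values on one low-degree curve, as in the mergers of [6, 7]. The merger analysis must be made algorithmic and must apply to small lists. For this we use a multiplicity version of the finite-degree closure of [24], and bound its size by random translations as in [8].

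## 4 Constructions

Constants hidden in $O(\cdot)$ may depend on the accuracy parameter $\eta$ or $\epsilon$, except in the exponents of running times, where they are absolute. "Large" means larger than a constant depending on that parameter. We use the following known results.

**Theorem 5 (Zuckerman [23]).** *For all constants $\alpha,\delta,\xi>0$, there is a polynomial-time family $\mathrm{Ext}:\{0,1\}^b\times[D]\to\{0,1\}^m$ with $D=O(b)$ and $m\ge(1-\alpha)\delta b$ that has the following property. If $Z$ has min-entropy at least $\delta b$, and $j\in[D]$ is uniform and independent of $Z$, then $(j,\mathrm{Ext}(Z,j))$ is $\xi$-close to uniform.*

**Theorem 6 (special case of Stevens–de Zeeuw [20]).** *For a large prime $p$ and $K\le6p$, any $K$ points and $K$ lines in $\mathbb F_p^2$ have $O(K^{22/15})$ incidences.*

Let $\mathrm{mult}(Q,v)$ be the least order of a Hasse derivative of the polynomial $Q$ that is nonzero at $v$.

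**Fact 7 ([6]).** *Let $Q$ be a polynomial over $\mathbb F_q$ in $m$ variables.*

1. *The condition $\mathrm{mult}(Q,v)\ge w$ consists of $\binom{w+m-1}{m}$ homogeneous linear equations.*
2. *A Hasse derivative of order $i$ lowers multiplicities by at most $i$.*
3. *For a polynomial curve $\gamma$, we have $\mathrm{mult}(Q\circ\gamma,y)\ge\mathrm{mult}(Q,\gamma(y))$.*
4. *If $Q\ne0$, then $\sum_{v\in\mathbb F_q^m}\mathrm{mult}(Q,v)\le q^{m-1}\deg Q$.*

In characteristic two, irreducible polynomials can be constructed [19], and roots of univariate polynomials found [2], in deterministic polynomial time.

### 4.1 Folding Correlated Polynomials

**Lemma 8.** *Fix $\eta\in(0,1/2]$. For large $\kappa$ and every $N\ge\kappa$, there is a code on $N$-bit messages with $D$ positions and $b$-bit symbols, where*
$$\kappa\le b=O(\kappa\log N),\qquad Db=O(N\min\{\kappa,\log N\}).$$
*It is $(1/2,2^\kappa,2^{(1+\eta)\kappa})$-recoverable in time $O((2^\kappa N)^{O(1)})$.*

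*Proof.* Fix an integer $a\ge5$ with $a/(a-2)\le1+\eta/2$. Put $h=2^a$ and $s=\lceil\kappa/(a-2)\rceil$. For large $\kappa$ we have $s\ge6$ and
$$4^s2^\kappa\le h^s\le2^{(1+\eta)\kappa}.$$

Let $c\ge2$ be the least even integer such that $q=h^c$ and $n_0=(q-1)/(h^2-1)$ satisfy $n_0\log q\ge N$. By minimality, $q\log q=O(N)$. Put $u=\lceil s/c\rceil$. If $n_0<u$, then $N=O(\kappa\log N)$ and the identity code with one position suffices. So assume $n_0\ge u$.

Let $\omega$ generate $\mathbb F_q^*$. Since $n_0$ is odd and divides $q-1$, the polynomial $E=X^{n_0}-\omega$ is irreducible [13, Theorem 3.75]. The element $\zeta=\omega^{h^2-1}$ has order $n_0$, and $X^q\equiv\zeta X\pmod E$.

View a message as a polynomial $f\in\mathbb F_q[X]$ of degree less than $n_0$, and put $g_i=f^{h^i}\bmod E$. Then
$$g_{i+c}(X)=g_i(\zeta X).\tag{2}$$

*The code.* Multiplication by $\zeta$ splits $\mathbb F_q^*$ into $h^2-1$ cycles of length $n_0$. From each cycle take $\lfloor n_0/u\rfloor$ disjoint arcs $\{y,\zeta y,\dots,\zeta^{u-1}y\}$. These arcs are the $D$ positions, so $(q-1)/2\le uD\le q-1$.

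The symbol of the arc starting at $y$ is $(g_0(y),\dots,g_{2s-1}(y))$. Thus $b=2s\log q$, and
$$Db\le2q\log q\cdot s/u\le2q\log q\cdot\min\{s,c\}.$$
This gives the stated bounds. Since $(u-1)c<s$, equation (2) shows that the symbol determines $(g_0(y'),\dots,g_{s-1}(y'))$ at every point $y'$ of its arc.

*Recovery.* Each list entry yields $u$ points $(y',v_0,\dots,v_{s-1})\in\mathbb F_q^{s+1}$ in this way. There are at most $q2^\kappa$ points in total. Find a nonzero $Q(X,Y_0,\dots,Y_{s-1})$ with multiplicity at least $s$ at all of them, with $\deg_XQ\le q$, and with $\deg_{Y_i}Q<h$ for every $i$. It exists because there are $(q+1)h^s$ coefficients and at most $q2^\kappa\binom{2s}{s+1}\le qh^s$ equations.

Suppose $f$ misses at most half of the positions. Then $R(X)=Q(X,g_0(X),\dots,g_{s-1}(X))$ has multiplicity at least $s$ at $(q-1)/4$ or more points. On the other hand,
$$\deg R\le q+shn_0\le q+\frac{s(q-1)}{31}<\frac{s(q-1)}4 .$$
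So $R=0$.

Divide $Q$ by the largest power of $E$ that divides it. This preserves the identity $R=0$. Now
$$Q(X,Y,Y^h,\dots,Y^{h^{s-1}})\bmod E$$
is a nonzero polynomial in $Y$ over the field $\mathbb F_q[X]/(E)$, because distinct monomials in the $Y_i$ become distinct powers of $Y$. It has degree less than $h^s$, and $f$ is one of its roots. Output the roots that encode messages. All steps take time polynomial in $qh^s$. ∎

### 4.2 Hashing Prefixes with Seeds from the Message

We need three ingredients. The first is the argument of [10, 16], stated for an arbitrary small set of seeds.

**Lemma 9.** *Let $b,\nu$ be positive integers and let $\mu\ge1$, with $2\mu b\le2^{\nu/4}$. There is a map $P:\{0,1\}^b\times\{0,1\}^\nu\to\{0,1\}^a$, with $a\le8\mu+\nu$, that has the following property. Let $W\subseteq\{0,1\}^a$ have size at most $2^\mu$, and call $z$* heavy *if $P(z,\sigma)\in W$ for more than $2^{\nu/2}$ seeds $\sigma$. Then at most $2^{\mu+\nu}$ strings are heavy. Both $P$ and the set of heavy strings can be computed in time $\mathrm{poly}(2^{\mu+\nu})$.*

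*Proof.* Note that $\nu\ge4$. Put $h=2^{\lfloor\nu/4\rfloor}$ and $m=\lfloor\mu/\log h\rfloor+1$. Then $2^\mu<h^m\le2^{\mu+\nu}$, $m\le2\mu$, and $m\nu\le8\mu+\nu$.

Let $E$ be irreducible of degree $b$ over $\mathbb F=\mathbb F_{2^\nu}$. View $z$ as a polynomial $f$ of degree less than $b$. Put $f_i=f^{h^i}\bmod E$ and $P(z,\sigma)=(f_0(\sigma),\dots,f_{m-1}(\sigma))$.

Since $h^m>|W|$, some nonzero $Q\in\mathbb F[Y_0,\dots,Y_{m-1}]$ with individual degrees less than $h$ vanishes on $W$. The polynomial $Q(f_0,\dots,f_{m-1})$ has degree less than $mhb\le2^{\nu/2}$, so it is zero when $z$ is heavy. In that case $f$ is a root in $\mathbb F[X]/(E)$ of $Q(Y,Y^h,\dots,Y^{h^{m-1}})$. This polynomial is nonzero and has degree less than $h^m$. Find its roots and test each one. ∎

The second ingredient is the condenser of [23], in the form we need.

**Lemma 10.** *There is an absolute constant $C_0\ge1$ such that the following holds for all integers $J\ge2$ and $\lambda\ge J^{C_0}$. There are an integer $\nu\in[\lambda/J^{C_0},\lambda]$ and at most $J^{C_0}$ maps $\varphi_r:\{0,1\}^\lambda\to\{0,1\}^\nu$, computable in time $2^{O(\lambda)}$. For every $U\subseteq\{0,1\}^\nu$ with $|U|\le2^{\nu/2}$, at most $2^{\lambda/J}$ strings $z$ satisfy $\varphi_r(z)\in U$ for all $r$.*

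*Proof.* We first describe one step. Choose a prime $p\in[2^{\lambda/3},2^{\lambda/3+2}]$ and embed $\{0,1\}^\lambda$ in $\mathbb F_p^3$. Send $(x,y,w)$ to the two pairs $(x,y)$ and $(w,y-wx)$. Write each pair with $\lambda'=\lceil2\lambda/3\rceil+4$ bits. The first pair is a point on the line with slope $w$ and intercept $y-wx$, and the two pairs determine the input.

Let $\rho\le1/2$ and $|U|\le2^{\rho\lambda'}$, so that $|U|\le6p$. By Theorem 6, the number of inputs with both outputs in $U$ is
$$O(2^{22\rho\lambda'/15})=O(2^{44\rho\lambda/45}).$$
This is at most $2^{0.99\rho\lambda}$ once $\rho\lambda$ exceeds an absolute constant.

Now apply the step recursively to both outputs, to depth $j=\lceil100\ln J\rceil$. This gives $2^j=J^{O(1)}$ maps. Let $\lambda_i$ be the length at depth $i$, and put $\nu=\lambda_j$ and $\rho_i=0.99^{j-i}/2$. Every product $\rho_{i+1}\lambda_i$ is at least $0.66^j\lambda/2$, which exceeds the required constant if $C_0$ is large enough. The lengths then decrease, and $\nu\ge(2/3)^j\lambda\ge\lambda/J^{C_0}$.

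By induction from depth $j$ to depth $0$, at most $2^{\rho_i\lambda_i}$ strings at depth $i$ have all their final outputs in $U$. Finally, $\rho_0\le1/J$. ∎

The third ingredient supplies the error tolerance.

**Lemma 11.** *Let $\Gamma$ and $q\ge4\Gamma$ be powers of two, and let $S\subseteq\mathbb F_q^m$. In time $q^{O(m)}$ one can compute a set $W$ with*
$$|W|\le2|S|(32\Gamma)^m$$
*that has the following property. If $\gamma:\mathbb F_q\to\mathbb F_q^m$ is a curve of degree less than $\Gamma$, and $\gamma(y)\in S$ for at least $q/2$ values of $y$, then $\gamma(\mathbb F_q)\subseteq W$.*

*Proof.* Put $r=mq/(4\Gamma)$. Let $\mathcal Q$ be the space of polynomials of degree at most $r$ with multiplicity at least $2m$ at every point of $S$. Define
$$W=\{v\in\mathbb F_q^m:\ \mathrm{mult}(Q,v)\ge m\text{ for all }Q\in\mathcal Q\}.$$
There are $\binom{r+m}m\le(2q)^m$ monomials. So we can compute a basis of $\mathcal Q$ and test every $v$ in time $q^{O(m)}$.

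Let $\gamma$ be as in the statement, and let $Q'$ be a Hasse derivative of order less than $m$ of some $Q\in\mathcal Q$. Then $Q'\circ\gamma$ has degree less than $r\Gamma=mq/4$. It has multiplicity at least $m$ at $q/2$ or more points, so it is zero. This proves $\gamma(\mathbb F_q)\subseteq W$.

For the size bound, assume $W\neq\emptyset$ and put $\tau=\lceil q^m/|W|\rceil\le2q^m/|W|$. A union of $\tau$ random translates of $W$ covers at least a $1-1/e$ fraction of $\mathbb F_q^m$ in expectation. Fix translates $W+v_1,\dots,W+v_\tau$ that cover more than half of it.

Suppose a nonzero $Q$ of degree at most $r$ had multiplicity at least $2m$ on every $S+v_i$. Each shift $Q(\cdot+v_i)$ would lie in $\mathcal Q$, so $Q$ would have multiplicity at least $m$ on every $W+v_i$. Its total multiplicity would exceed $mq^m/2>rq^{m-1}$, contradicting Fact 7.

Thus no such $Q$ exists, and the equations are at least as numerous as the coefficients:
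$$\tau|S|\,8^m\ \ge\ \tau|S|\binom{3m-1}{m}\ \ge\ \binom{r+m}{m}\ \ge\ \Big(\frac q{4\Gamma}\Big)^m .$$
Substituting $\tau\le2q^m/|W|$ finishes the proof. ∎

We now combine the three ingredients.

**Lemma 12.** *Fix $\eta\in(0,1/2]$. For large $\kappa$ and $2\le B\le\kappa^2$, there is a code on $\lfloor B\kappa\rfloor$-bit messages with $B^{O(1)}$ positions and symbols of at most $20\kappa$ bits. It is $(1/2,2^\kappa,2^{(1+\eta)\kappa})$-recoverable in time $2^{O(\kappa)}$.*

*Proof.* Put $b=\lfloor B\kappa\rfloor$, $\theta=\eta/8$ and $J=\lceil2B/\theta\rceil$. Since $B\ge2$, we have $J=B^{O(1)}$.

**Case 1: $\kappa\le J^{4C_0}$.** Here we can afford to use every seed. Apply Lemma 9 with $\nu=\lceil4\log(4\kappa b)\rceil=O(\log\kappa)$ and $\mu=\kappa+\nu$. Encode $z$ as $(P(z,\sigma))_\sigma$. This code has $2^\nu=\kappa^{O(1)}=B^{O(1)}$ positions, and symbols of at most $8\kappa+9\nu\le20\kappa$ bits.

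Let $W$ be the union of the lists, so $|W|\le2^\mu$. A message that misses at most half of the positions is heavy. There are at most $2^{\kappa+2\nu}\le2^{(1+\eta)\kappa}$ heavy strings, and Lemma 9 finds them.

**Case 2: $\kappa>J^{4C_0}$.** Put $\lambda=\lfloor\theta\kappa\rfloor$. Pad the message to $J\lambda$ bits and cut it into blocks $z_1,\dots,z_J$ of length $\lambda$.

Take the maps $\varphi_r$ of Lemma 10. Since $J^{C_0}<\kappa^{1/4}$, the lemma applies, and $\sqrt\kappa\le\nu\le\lambda$ for large $\kappa$. So Lemma 9 applies with message length $J\lambda$, this $\nu$, and $\mu=(1+2\theta)\kappa$. Its output length satisfies $a\le10\kappa$.

*The code.* Let $z_{<i}$ denote $z_1\cdots z_{i-1}$ padded with zeros to $J\lambda$ bits. Define the hash values
$$V_{i,r}(z)=P\big(z_{<i},\varphi_r(z_i)\big).$$
Let $\Gamma\le2J^{C_0+1}$ be the least power of two that is at least the number of pairs $(i,r)$. Let $q$ be the least power of two with $q\ge(32\Gamma)^{20/\theta}$, and put $m=\lceil a/\log q\rceil$. Then $q=B^{O(1)}$, and in particular $\log q=O(\log\kappa)$.

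Regard the hash values as vectors in $\mathbb F_q^m$. Interpolate a curve $\gamma_z$ of degree less than $\Gamma$ that takes these values at fixed distinct elements of $\mathbb F_q$. The codeword is $(\gamma_z(y))_{y\in\mathbb F_q}$. Each symbol has at most $a+\log q\le20\kappa$ bits.

*Removing the errors.* Apply Lemma 11 to the union $S$ of the lists. This takes time $q^{O(m)}=2^{O(\kappa)}$. If $z$ misses at most half of the positions, then the resulting set $W$ contains every $V_{i,r}(z)$. Moreover,
$$\log|W|\le1+\log q+\kappa+m\log(32\Gamma)\le\kappa+\theta\kappa/2+O(\log\kappa)\le\mu .$$
Discard the elements of $W$ that do not represent $a$-bit strings.

*Recovering the blocks.* Let $\mathcal L_i$ be the set of prefixes $z_1\cdots z_i$ such that $V_{i',r}\in W$ for all $i'\le i$ and all $r$. This is well defined, since $V_{i',r}$ depends only on the first $i'$ blocks. The set $\mathcal L_0$ contains only the empty string.

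Consider the extensions of a prefix in $\mathcal L_{i-1}$ to $\mathcal L_i$. There are two possibilities.

- The padded prefix is heavy for $W$. By Lemma 9 there are at most $2^{\mu+\lambda}$ such prefixes, and each has at most $2^\lambda$ extensions.
- The padded prefix is not heavy. Then $U=\{\sigma:P(z_{<i},\sigma)\in W\}$ has size at most $2^{\nu/2}$. An extension $z_i$ must satisfy $\varphi_r(z_i)\in U$ for every $r$. By Lemma 10 there are at most $2^{\lambda/J}$ of them.

Therefore $|\mathcal L_i|\le2^{\lambda/J}|\mathcal L_{i-1}|+2^{\mu+2\lambda}$. For every $i\le J$, this gives
$$|\mathcal L_i|\le2^\lambda\big(1+J2^{\mu+2\lambda}\big)\le2J\,2^{(1+5\theta)\kappa}\le2^{(1+\eta)\kappa}.$$
We compute $\mathcal L_i$ from $\mathcal L_{i-1}$ by trying all extensions, and output the messages in $\mathcal L_J$. The total time is $2^{O(\kappa)}$. ∎

### 4.3 The Main Construction

The innermost code reduces the alphabet to four times the input list size.

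**Lemma 13.** *Fix $\eta\in(0,1/2]$ and let $k$ be large.*

*(a) There is a code $\{0,1\}^{40k}\to[2^k]^{O(k)}$ that is $(1/2,2^k/4,2^{(1+\eta)k})$-recoverable in time $2^{O(k)}$.*

*(b) For $b\ge k$, there is a code $\{0,1\}^b\to[2^k]^{16b}$ that is $(1/2,2^k/4,2^{k+4})$-recoverable in time $2^{2^{O(b)}}$.*

*Proof.* (a) Use Theorem 5 with $b=40k$, $\delta=(1+\eta)/40$, $\alpha=\eta/(1+\eta)$ and $\xi=1/8$. Keep $k$ output bits, and encode $z$ as $(\mathrm{Ext}(z,j))_j$.

Suppose at least $2^{(1+\eta)k}$ messages miss at most half of the positions, and let $Z$ be uniform on them. The event $\mathrm{Ext}(Z,j)\in S_j$ has probability at least $1/2$. With a uniform output its probability would be at most $1/4$, contradicting Theorem 5. Recovery is by exhaustive search.

(b) Put $M=2^k$, $D=16b$ and $L=16M$, and choose the code uniformly at random. For fixed lists, a message misses at most half of the positions with probability at most $e^{-D/8}$, by Hoeffding's inequality. A union bound over the lists and over sets of $L$ messages bounds the failure probability by
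$$2^{MD}\,2^{bL}\,e^{-DL/8}=(2/e)^{DL/8}<1.$$
Exhaustive search finds a suitable code and decodes it. ∎

**Theorem 14.** *Fix $\epsilon\in(0,1]$. For large $k$ and $N\ge2k$, put $A=\min\{k,\log N,N/k\}$. There is a code $\{0,1\}^N\to[2^k]^D$ with $D\le A^{O(1)}N$ that is $(1/32,2^k/4,2^{(1+\epsilon)k})$-recoverable in time $O((2^kN)^{O(1)})$.*

*Proof.* Put $\eta=\epsilon/10$ and $\kappa_j=(1+\eta)^jk$. Then $\kappa_5\le(1+\epsilon)k\le2k$. Note that $A\ge2$.

Concatenate Lemma 12, with $\kappa=\kappa_1$, and Lemma 13(a). For $2\le B\le\kappa_1^2$, this gives a code $\mathcal I_B$ on $\lfloor B\kappa_1\rfloor$ bits with $B^{O(1)}k$ positions. It is $(1/4,2^k/4,2^{\kappa_2})$-recoverable. If $A=N/k$, then $\mathcal I_A$ proves the theorem. So assume $A=\min\{k,\log N\}$.

Apply Lemma 8 three times, each time to the symbols of the previous code. Use $\kappa=\kappa_4$, then $\kappa_3$, then $\kappa_2$. Let $N_0=N$, and let $D_i$ and $N_i$ be the number of positions and the symbol length of the $i$th code. The lower bound on $b$ in Lemma 8 permits each next application, and it gives $N_3\ge k$.

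We have $N_i=O(k\log N_{i-1})$, and hence $\log N_i=O(\log N)$ and $D_iN_i=O(AN_{i-1})$. It follows that
$$D_1D_2D_3N_3=O(A^3N),\qquad N_3=O\big(k(\log k+\log\log\log N)\big).$$
The concatenation of the three codes is $(1/8,2^{\kappa_2},2^{\kappa_5})$-recoverable. It remains to choose the inner code.

If $k\ge\log\log\log N$, put $B=\max\{2,N_3/\kappa_1\}$. Then $B=O(A)$, and so $B\le\kappa_1^2$ for large $k$. Concatenating with $\mathcal I_B$ gives $D=D_1D_2D_3B^{O(1)}k\le A^{O(1)}N$.

If $k<\log\log\log N$, then $N_3=O((\log\log\log N)^2)$. Concatenate with Lemma 13(b), taking $b=N_3$. Its running time is $O(N)$, its output list size is $2^{k+4}\le2^{\kappa_2}$, and $D=O(A^3N)$.

In both cases Proposition 3 gives the error fraction and the running time. ∎

**Theorem 15 (Main theorem).** *For every $\epsilon\in(0,1]$ there is a constant $C$ such that the following holds. For all $2\le d\le n$ and $e_0,e_1\ge0$, there is a strongly explicit $t\times n$ matrix that is $(d,\ell,e_0,e_1)$-list disjunct, with*
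$$\ell\le Cd^{1+\epsilon},\qquad t\le C\big(\Lambda^Cd\log n+e_0+de_1\big).$$
*Given outcomes with at most $e_0$ false positives and $e_1$ false negatives, a deterministic algorithm returns fewer than $\ell$ items, including all defectives. It runs in time $Ct^{O(1)}$, where the exponent is absolute.*

*Proof.* Let $k$ be the least integer that is large enough for Theorem 14 and satisfies $2^k\ge8d$. Put $N=\max\{\lceil\log n\rceil,2k\}$. Then $2^k=O(d)$, $N=O(\log n)$ and $A=O(\Lambda)$.

Apply Proposition 4 to the code of Theorem 14. Add all-zero rows, if necessary, so that $t\ge d\log n$. All running times are then polynomial in $t$. ∎

### 4.4 Black-Box Conversion

**Theorem 16.** *There is an absolute constant $C_1\ge1$ such that the following holds. Let $\mathbf M$ be a $(d,\ell,e_0,e_1)$-list disjunct $t\times n$ matrix, where $d\ge2$ and $n\ge d+\ell$. Appending a strongly explicit matrix to $\mathbf M$ gives a $(d,\ell,e_0,e_1)$-list disjunct matrix with*
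$$t'=t+O(\Lambda^{C_1}d\log n+e_0+de_1)=O(t+\Lambda^{C_1}d\log n)$$
*rows. It can be decoded deterministically in time $\mathrm{poly}(t')$, using $O(d^2)$ queries to columns of $\mathbf M$. In particular, if $\mathbf M$ is strongly explicit, then the new matrix is strongly explicit and efficiently decodable.*

*Proof.* Append the matrix of Theorem 15 with $\epsilon=1$. Adding rows preserves list disjunctness. The second expression for $t'$ follows from (1).

Each of the two parts contains at most $e_0$ false positives and $e_1$ false negatives. Decoding the new part gives $O(d^2)$ candidates, including all defectives. Keep those that lie in at most $e_1$ negative tests of $\mathbf M$. No defective is removed. Every survivor is also returned by the naive decoder for $\mathbf M$, so fewer than $\ell$ survivors are non-defective. ∎

## 5 Applications

**Efficient decoding at constant cost.** For $d\ge2\ell$ and $n\ge d^2$, every $(d,\ell,0,0)$-list disjunct matrix has $\Omega(d^2\log n/(\ell\log d))$ rows; see [5] and [14, Theorem 4]. Comparing this with the additive term in Theorem 16 gives the following.

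**Corollary 17.** *If $n\ge d^2$ and $\ell\le d/(\Lambda^{C_1}\log d)$, then the conversion of Theorem 16 increases the number of rows by only a constant factor.*

**Lists of linear size.** We first record how repetition scales the error tolerance. Stack $\alpha$ copies of a $(d,\ell,a_0,a_1)$-list disjunct matrix. The result is $(d,\ell,e_0,e_1)$-list disjunct whenever $e_0\le\alpha a_0/2$ and $e_1<\alpha(a_1+1)/2$.

To see this, given $X$, let $X'$ consist of the original rows that have more than half of their copies in $X$. Then $|X'|\le a_0$. So some column of $T$ has $a_1+1$ original rows outside $X'\cup\mathbf M^S$. Each of these has at least $\alpha/2$ copies outside $X$.

Consequently, a matrix with $t_0$ rows that tolerates $\Omega(t_0)$ false positives and $\Omega(t_0/d)$ false negatives can be made to tolerate any $e_0,e_1$ with $O(t_0+d+e_0+de_1)$ rows. Cheraghchi [3] gives strongly explicit matrices of this kind with $\ell=O(d)$ and $t_0=O(d^{1+o(1)}\log n)$; see [14, Theorem 7]. Since $\Lambda^{C_1}=d^{o(1)}$, Theorem 16 yields the following.

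**Corollary 18.** *For all $d\ge2$, $e_0,e_1\ge0$, and $n$ at least a sufficiently large constant times $d$, there is a strongly explicit $(d,O(d),e_0,e_1)$-list disjunct matrix with $t=O(d^{1+o(1)}\log n+e_0+de_1)$ rows that can be decoded in time $\mathrm{poly}(t)$.*

**Error-tolerant monotone encodings.** An $r$-error-correcting $(n,d)$-monotone encoding maps the subsets of $[n]$ of size at most $d$ monotonically to bit strings. Each subset must remain recoverable after up to $r$ zeros are changed to ones.

Let $d$ be a power of two. By [14, Theorem 20], such an encoding is obtained from $(d/2^i,d/2^{i+1},r,0)$-list disjunct matrices for $0\le i<\log d$. Its length is their total number of rows, and it can be computed in their total decoding time.

For every $d'$, there are strongly explicit $(d',d'/2,\Omega(t_0),\Omega(t_0/d'))$-list disjunct matrices with $t_0=(d'\log n)^{1+o(1)}$ rows; see [11] and [14, Theorem 8]. Apply repetition and Theorem 16 to these matrices, and sum over $d'=d/2^i$.

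**Corollary 19.** *Let $d\ge2$ be a power of two, and let $n\ge2d$ and $r\ge0$. There is an $r$-error-correcting $(n,d)$-monotone encoding of length $t=O((d\log n)^{1+o(1)}+r\log d)$ that can be computed in deterministic time $\mathrm{poly}(t)$.*
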